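\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sL}{\mathsf L}
\newcommand{\sy}{\mathsf y}
\newcommand{\sD}{\mathsf D}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Nested Weak Forms: Learning Polynomial SDEs from One Noisy Coordinate under a Generic Bracket Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak-form instrumental-variable methods learn a stochastic differential equation (SDE) from a noisy record by one linear solve, provided the whole state is measured. We remove this requirement for stationary dissipative SDEs with polynomial drift of known degree $m\ge2$, constant nondegenerate diffusion and affine sensors, under an explicit bracket condition. The condition holds for a single sensor, in every dimension, whenever the leading drift coefficients avoid a proper algebraic set. The method nests weak forms on successive windows and exploits the fact that their order matters: certain iterated commutators act, in expectation, as multiplication by the hidden coordinates. It follows that the law of the sensor process determines the minimal model up to an affine change of variables. From one record of length $T$, rank tests recover the dimension, and one linear solve recovers all coefficients at the rate $T^{-1/2}$ up to a power of $\log T$. This needs a sampling step below a fixed negative power of $\log T$, and centered, conditionally independent measurement errors of finite variance, whose law may be unknown. On a known compact model class, an iterated bias correction attains $T^{-1/2}$ at any sufficiently small fixed step. In contrast, for almost every system of odd degree with one sensor and a hidden variable, the single-window weak form has no nontrivial polynomial moment condition. We verify the bracket condition for Lorenz-63 and Lorenz-96 systems and for generic networks of cubic units. The results are asymptotic, and the power of the logarithm is large.
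\end{abstract}

\section{Introduction}

Weak-form methods turn the estimation of a differential equation into a linear regression on integrals of the data against test functions~\cite{MB,BMD}. Ruzayqat, Bortz and Duki\'c~\cite{RBD} recently carried this idea over to noisily observed SDEs. They showed that regressor and residual are correlated when they share a time window, and that instruments from an earlier window restore consistency. Their estimator, WAIVES, evaluates the drift terms at the measured state, so it needs at least as many sensors as state variables. They leave open the case in which some variables are never observed. That case is common in applications, where often even the number of variables is unknown.

For deterministic systems, one output generically determines the state through delay coordinates~\cite{Takens}, and differential elimination rewrites an identifiable polynomial model as a linear regression in derivatives of the output~\cite{LG}. Neither device applies when every variable is driven by noise. By Girsanov's theorem, the law of the path on a bounded interval is then equivalent to that of a Brownian motion, so no functional of the observed coordinate returns the hidden ones.

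Likelihood methods handle hidden states by nonlinear filtering~\cite{ADH}. They require a nonconvex search, and their consistency theory locates the parameter only within the set of models that share the observed law~\cite{DMOH}. More explicit results rely on special structure, such as linear dynamics~\cite{GG} or an observed coordinate that integrates the hidden ones~\cite{DS}. Lagged instruments have also been applied to systems forced by correlated noise~\cite{DRLW}. The work closest to ours is that of Browning et al.~\cite{Browning}, who eliminate hidden variables from moment recurrences to obtain identifiable parameter combinations. Their method covers linear systems and a class of two-dimensional systems that are linear in the hidden variable. For hidden Markov chains with finitely many states, linear algebra on multi-time moments learns the observed law~\cite{HKZ}. We know of no published counterpart for nonlinear diffusions in arbitrary dimension.

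In this work we construct one from the effect that WAIVES is designed to avoid. A factor placed just after an increment has a different mean product with it than a factor placed just before. The difference is a commutator, and it is the source of the endogeneity in~\cite{RBD}. We show that higher commutators of the same kind are the hidden coordinates. They can be estimated by nesting weak forms, and can then serve as both regressors and instruments.

Our setting is a stationary dissipative SDE with polynomial drift of known degree $m\ge2$, constant nondegenerate diffusion and affine sensors. We give a bracket condition and prove that it holds for one sensor and generic leading coefficients, in every dimension (Theorem~\ref{thm:elim}). Under this condition the sensor law determines the minimal model (Theorem~\ref{thm:ident}). If the sampling step is polylogarithmically small and the measurement errors are centered, conditionally independent and of finite variance, rank tests and one linear solve recover the model at the rate $T^{-1/2}$ up to logarithms (Theorem~\ref{thm:rate}). On a known compact class, a bias correction removes the logarithms and permits a small fixed step (Theorem~\ref{thm:fixed}).

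Several ingredients are classical. Brackets of a generator with a sensor are the subject of the estimation algebras of nonlinear filtering~\cite{Brockett,HM,Wong}, from which we take the factorization~\eqref{eq:factor}. There a large algebra obstructs finite-dimensional filters~\cite{HM}; see~\cite{KMH} for the algebra attached to linear system identification. Here a large algebra is what makes estimation possible, as it is in quantum system identification~\cite{BY}. Isolating leading terms by repeated brackets is familiar from polynomial control systems~\cite{JK}. High-order one-sided differences were used for fully observed SDEs in~\cite{WM}.

\section{The weak form for partially observed SDEs}

\subsection{Model}
We consider
\begin{align}
\text{State:}\quad&\dd X_t=f(X_t)\dd t+\Sigma\dd W_t,\qquad X_t\in\R^d,\\
\text{Obs.:}\quad&Y_n=y(X_{n\Delta})+\eta_n,\qquad n=0,\dots,N,\quad T=N\Delta .
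\end{align}
The drift $f$ is a polynomial of degree at most $m$, where $m\ge2$ is known. We write $f^{\rm top}$ for its homogeneous part of degree $m$. The matrix $\Sigma$ is constant and invertible. The sensors $y=(y_1,\dots,y_{d_y})$ are affine functions with linearly independent gradients. None of $d$, $f$, $\Sigma$ and $y$ is known. Let $L$ be the generator and $P_t$ the semigroup. All probabilistic statements assume the following, for some constant $K$.

\begin{description}
\item[(A1) Dissipativity.] There is a quadratic polynomial $H$ with
\[
K^{-1}(1+|x|^2)\le H(x)\le K(1+|x|^2),\qquad LH\le K-H/K .
\]
The process starts from its invariant law $\pi$, which exists and is unique (Lemma~\ref{lem:mix}).
\item[(A2) Measurement errors.] Given the path $X$, the $\eta_n$ are independent and centered, and $\E[|\eta_n|^2\mid X]\le K(1+|X_{n\Delta}|)^K$.
\end{description}

Two models are \emph{equivalent} if an invertible affine change of variables carries the drift, the matrix $\Sigma\Sigma^\top$ and the sensors of one to those of the other. No data can separate equivalent models. Every model is equivalent to one with $\Sigma=I$, and we use such \emph{unit-noise coordinates} unless we say otherwise.

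\subsection{Words}
A \emph{word} is a real polynomial in the noncommuting letters $\sL,\sy_1,\dots,\sy_{d_y}$. Its \emph{order} is the largest number of letters $\sL$ in one of its monomials. A model turns each word $u$ into an operator on polynomials, with $\sL$ acting as $L$ and $\sy_i$ as multiplication by $y_i$. Applying this operator to the constant $1$ and averaging gives
\[
\omega(u)=\pi(u\,1),
\]
a number that does not depend on the choice of coordinates. Since $L1=0$ and $\pi L=0$, the only nonconstant monomials that contribute are those of the form
\begin{equation}\label{eq:mono}
u=\sy_{i_0}\sL^{j_1}\sy_{i_1}\cdots\sL^{j_\nu}\sy_{i_\nu},\qquad \nu\ge0,\quad j_1,\dots,j_\nu\ge0 .
\end{equation}

\subsection{The nested weak form}
Fix an integer $p\ge1$ and let $\ell=4p^2$. For $0\le j<p$, let the test function $\phi_j$ on $\{1,\dots,\ell\}$ have least $\ell^1$ norm subject to
\begin{equation}\label{eq:test}
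\sum_{k=1}^{\ell}\phi_j(k)\,Q(k\Delta)=Q^{(j)}(0)\quad\text{for every polynomial $Q$ of degree less than $p$.}
\end{equation}
Thus $\phi_j$ takes a $j$th derivative in weak form, using only later samples.

\begin{definition}
The \emph{nested weak form} of the monomial~\eqref{eq:mono} is
\begin{equation}\label{eq:nested}
\widehat\omega(u)=\frac1{N-\nu\ell+1}\sum_{n=0}^{N-\nu\ell}\ \sum_{k_1,\dots,k_\nu=1}^{\ell}
\phi_{j_1}(k_1)\cdots\phi_{j_\nu}(k_\nu)\,
Y^{i_0}_nY^{i_1}_{n+k_1}\cdots Y^{i_\nu}_{n+k_1+\dots+k_\nu}.
\end{equation}
We set $\widehat\omega(1)=1$, set $\widehat\omega=0$ on monomials that begin or end with $\sL$, and extend linearly.
\end{definition}

The sum is computed from the right by alternately filtering and multiplying by the record, in $O(\nu N\ell)$ operations. Each factor is an instrument for everything to its right. No observation appears twice in a product, so the errors drop out of the mean and no debiasing is needed.

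\begin{proposition}\label{prop:nested}
For each word $u$ of order $J$ there is a constant $C$, depending only on $u$, the model and $K$, such that for $p>J$, $Cp^2\Delta\le1$ and $T\ge2$,
\[
\bigl|\E\,\widehat\omega(u)-\omega(u)\bigr|\le\Delta^{-J}\bigl(C\Delta\,p^{(m+5)/2}\bigr)^p,
\qquad
\Var\widehat\omega(u)\le\frac{C}{\Delta^{2J}\,T}.
\]
In particular, the law of the process $(y(X_t))_{t\ge0}$ determines $\omega$.
\end{proposition}

All proofs are in Appendix~\ref{app}.

\section{Failure of the single-window weak form}

The direct extension of WAIVES would eliminate the hidden variables by differentiating more often, and would instrument the resulting equation with the observed past. This works for the FitzHugh--Nagumo model, whose hidden variable enters linearly with constant coefficients. For a typical system there is no such equation, whatever the number of derivatives and the size of the library.

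\begin{proposition}\label{prop:single}
Let $m\ge3$ be odd, let $d\ge2$, and fix a single sensor $y$. For Lebesgue-almost every $f^{\rm top}$, every model with this leading part that satisfies (A1) has the following property. Let $g_0,\dots,g_r$ be polynomials in one variable, and suppose that
\begin{equation}\label{eq:single}
\E\Bigl[Z\sum_{k=0}^r(-1)^k\int\phi^{(k)}(t)\,g_k(y(X_t))\dd t\Bigr]=0
\end{equation}
for all $\phi\in C_c^\infty(0,\infty)$ and all finite products $Z$ of sensor values at negative times, including $Z=1$. Then $g_0=0$ and $g_1,\dots,g_r$ are constant.
\end{proposition}

We therefore let the regressors, and not only the instruments, involve several ordered windows.

\section{Hidden variables from nested windows}

\subsection{Elimination rules}
For words $u,v$ put
\[
\sD_u=[\sL,u],\qquad \ad_u v=[\sD_u,v],\qquad \Gamma(u,v)=\ad_uv .
\]
We reserve the notation $\Gamma$ for words that act as multiplication by polynomials. In that case $\Gamma(u,v)$ is multiplication by $\nabla u\cdot\nabla v$. Inside a correlation, $\sD_u$ inserts the velocity of $u(X_t)$. Hence $\Gamma(u,v)$ is the effect of moving $v$ from just before an increment of $u$ to just after it.

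A word is \emph{affine} for a model if it acts as multiplication by an affine function, which we denote by the same symbol. A \emph{rule} with $r\ge0$ arguments is a noncommutative polynomial in $\sL$, the $\sy_i$ and $\sD_{u_1},\dots,\sD_{u_r}$ that is linear in each $\sD_{u_k}$. It is \emph{valid} for a model if it yields multiplication by an affine function whenever $u_1,\dots,u_r$ are affine functions. For affine $u$, the operator $[L,u]$ depends only on $\nabla u$, and does so linearly. A valid rule therefore induces a multilinear map on gradients.

\begin{definition}[Bracket condition]
A finite set of valid rules \emph{resolves} a model if $\R^d$ is the only subspace that contains $\nabla y_1,\dots,\nabla y_{d_y}$ and is closed under the induced maps. A \emph{frame} is a list $w=(w_1,\dots,w_d)$ of affine words that begins with the sensors and has linearly independent gradients.
\end{definition}

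By multilinearity, applying the rules repeatedly to the sensors of a resolved model produces a frame. The two basic rules are
\begin{align}
\mathcal R_1(u_1,\dots,u_{2m-1})&=\ad_{u_1}\cdots\ad_{u_{2m-1}}\sL,\\
\mathcal R_2(u_1,\dots,u_m)&=\ad_{u_1}\cdots\ad_{u_{m-1}}\sD_{u_m}.
\end{align}
For a single sensor we also use the special case $\mathcal R_0(u)=\mathcal R_1(\sy,\dots,\sy,u)$. It generates the words
\begin{equation}\label{eq:chain}
w_1=\sy,\qquad w_{k+1}=\ad_{\sy}^{\,2m-2}\ad_{w_k}\sL ,
\end{equation}
which involve neither the coefficients of the model nor its dimension.

\begin{theorem}[Elimination]\label{thm:elim}
Let $m\ge2$ and $d\ge1$.
\begin{enumerate}
\item[(a)] The rules $\mathcal R_0,\mathcal R_1,\mathcal R_2$ are valid for every model of degree at most $m$.
\item[(b)] Fix a single sensor. Then $\nabla w_{k+1}=M\nabla w_k$ in~\eqref{eq:chain}, for a matrix $M$ whose entries are polynomials in the coefficients of $f^{\rm top}$. The rule $\mathcal R_0$ resolves the model, with frame $(w_1,\dots,w_d)$, exactly when
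\begin{equation}\label{eq:kalman}
\det\bigl[\nabla y,\ M\nabla y,\ \dots,\ M^{d-1}\nabla y\bigr]\ne0 .
\end{equation}
\item[(c)] Condition~\eqref{eq:kalman} holds outside a proper algebraic subset of each of the following spaces of leading parts, taken in unit-noise coordinates: all homogeneous fields of degree $m$; the gradient fields; and the energy-conserving fields, for which $x\cdot f^{\rm top}(x)=0$.
\end{enumerate}
\end{theorem}

Part (c) is compatible with (A1). For odd $m$, the first two spaces contain nonempty open sets of dissipative leading parts. In the third, $f^{\rm top}(x)-x$ is always dissipative.

\subsection{Identification}
Let $w$ be a frame, and let $g$ be the vector of monomials of degree at most $m$ in $d$ variables. The process $U_t=w(X_t)$ is an invertible affine image of the state, and its first $d_y$ coordinates are the sensors. It solves
\[
\dd U_t=\theta^\top g(U_t)\dd t+G^{1/2}\dd\widetilde W_t
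\]
for a Brownian motion $\widetilde W$. We call $\chi=(\theta,G)$ the \emph{canonical parameter}. Regard each $g_\alpha(w)$ as a word, with its factors in a fixed order, and define
\begin{equation}\label{eq:system}
\mathbf A_{\alpha\beta}=\omega\bigl(g_\alpha(w)g_\beta(w)\bigr),\qquad
\mathbf b_{\alpha k}=\omega\bigl(g_\alpha(w)\,\sL\,w_k\bigr),\qquad
\mathbf G_{jk}=\omega\bigl(\Gamma(w_j,w_k)\bigr).
\end{equation}
This is the instrumental-variable system that one would form if $U$ were observed.

\begin{theorem}[Identification]\label{thm:ident}
Suppose that a model satisfying (A1) is resolved by a finite set of rules, and let $w$ be a frame generated by them.
\begin{enumerate}
\item[(a)] The matrix $\mathbf A$ is positive definite, $\theta=\mathbf A^{-1}\mathbf b$, and $G=\mathbf G$.
\item[(b)] Consider a second model of degree at most $m$ that satisfies (A1) and for which the same rules are valid. If its sensor process has the same law in continuous time, then its dimension is at least $d$. If its dimension is $d$, the two models are equivalent.
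\end{enumerate}
\end{theorem}

For the rules $\mathcal R_0,\mathcal R_1,\mathcal R_2$, validity for the second model is automatic, and that model need not be generic. Instrument relevance, a hypothesis in~\cite{RBD}, is here part of the conclusion.

\begin{remark}
Nonlinearity is essential. A two-dimensional Ornstein--Uhlenbeck process with one observed coordinate has nine parameters, and six remain modulo equivalence. Its stationary observed law depends on only five~\cite{Browning}.
\end{remark}

\section{The estimator}

\subsection{Consistency and rate}
Algorithm~\ref{alg} replaces $\omega$ by $\widehat\omega$ in the preceding construction. Its \emph{population run} is the same procedure with $\omega$ in place of $\widehat\omega$ and threshold zero. For a resolved model, the population run evaluates finitely many words and ends with a frame.

\begin{algorithm}[ht]
\caption{Nested weak-form estimation}\label{alg}
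\begin{algorithmic}[1]
\Require The record $Y_0,\dots,Y_N$, the degree $m$, and a finite set of rules.
\State \textbf{Test functions.} Set $p=\lceil\log T\rceil$ and $\delta_T=p^{-(m+7)/2}$. Thin the record so that its step lies in $(\delta_T/2,\delta_T]$, and compute the $\phi_j$ from~\eqref{eq:test}.
\State \textbf{Frame.} Start with $w=(\sy_1,\dots,\sy_{d_y})$. Apply the rules to tuples from $w$, in a fixed order. Append the first output for which the extended list satisfies $\det[\widehat\omega(\Gamma(w_j,w_k))]>T^{-1/4}$, and restart the scan. Stop when no output qualifies, and let $\widehat d$ be the length of $w$.
\State \textbf{Linear solve.} Form $\widehat{\mathbf A},\widehat{\mathbf b},\widehat{\mathbf G}$ from~\eqref{eq:system} and~\eqref{eq:nested}, and set $\widehat\theta=\widehat{\mathbf A}^{-1}\widehat{\mathbf b}$.
\Ensure $\widehat d$ and $\widehat\chi=(\widehat\theta,\widehat{\mathbf G})$, or an arbitrary value if a required quantity is undefined.
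\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-parametric rate]\label{thm:rate}
Assume (A1) and (A2), and suppose that the rules resolve the model. Let $J$ be the largest order of a word evaluated in the population run, and let $\chi$ be the canonical parameter in the frame that this run finds. If $T\to\infty$ with $\Delta\le\lceil\log T\rceil^{-(m+7)/2}$, then $\mathbb P(\widehat d=d)\to1$ and
\[
|\widehat\chi-\chi|=O_{\mathbb P}\Bigl(\frac{(\log T)^{J(m+7)/2}}{\sqrt T}\Bigr).
\]
For a single sensor satisfying~\eqref{eq:kalman} and the rule $\mathcal R_0$, one has $J\le4m^2d$.
\end{theorem}

\subsection{The parametric rate at a fixed step}
The logarithms arise because the windows shrink to suppress the bias. If the model is known to lie in a compact class, we can keep the windows fixed and subtract the bias, as in iterative bootstrap correction~\cite{Kuk}.

Let $\mathcal K$ be a compact set of canonical parameters of models that share a frame $w$. Assume that (A1) and (A2) hold in the coordinates $U$ with a common constant $K$. Let $J$ now be the largest order of a word in~\eqref{eq:system}, and take $p=J+1$. Write $\boldsymbol\omega(\chi)=(\mathbf A,\mathbf b,\mathbf G)$, let $\widehat{\boldsymbol\omega}$ be its nested weak form, and let
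\[
\mathbf r(\chi)=\E_\chi\widehat{\boldsymbol\omega}-\boldsymbol\omega(\chi).
\]
This bias does not depend on $T$ or on the law of the errors. Let $\Psi(\mathbf A,\mathbf b,\mathbf G)=(\mathbf A^{-1}\mathbf b,\mathbf G)$, multiplied by a smooth cutoff that equals one on $\boldsymbol\omega(\mathcal K)$ and has compact support in $\{\det\mathbf A\ne0\}$. With $\Pi$ a measurable nearest-point map onto $\mathcal K$, iterate
\begin{equation}\label{eq:iter}
\widehat\chi_{k+1}=\Pi\,\Psi\bigl(\widehat{\boldsymbol\omega}-\mathbf r(\widehat\chi_k)\bigr).
\end{equation}

\begin{theorem}[Fixed step]\label{thm:fixed}
For such a class $\mathcal K$ there are $\Delta_0>0$ and $C<\infty$ with the following property. Let $\Delta\le\Delta_0$ and $T\ge3$, and thin the record to a step in $(\Delta_0/2,\Delta_0]$. Then, from any starting point $\widehat\chi_0\in\mathcal K$,
\[
\sup_{\chi\in\mathcal K}\E_\chi|\widehat\chi_k-\chi|^2\le C\bigl(T^{-1}+4^{-k}\bigr).
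\]
The order $T^{-1}$ is minimax optimal if $\mathcal K$ contains the parameters $\chi_\epsilon$ of unit-noise models with fixed sensors and drifts $f+\epsilon\tilde f$, for all small $\epsilon\ge0$, with $\liminf_{\epsilon\downarrow0}|\chi_\epsilon-\chi_0|/\epsilon>0$.
\end{theorem}

Unlike Algorithm~\ref{alg}, the iteration needs a projection onto $\mathcal K$ and stationary moments of the current model, which can be obtained by simulation. It needs no filter and no likelihood.

\section{Example systems}

Structured systems can violate~\eqref{eq:kalman} and still be resolved by other rules. The systems below all satisfy (A1), so Theorems~\ref{thm:ident} and~\ref{thm:rate} apply to them under the stated conditions.

\subsection{Stochastic Lorenz-63}
Let $f=\bigl(a(x_2-x_1),\ x_1(b-x_3)-x_2,\ x_1x_2-cx_3\bigr)$ with $a,c>0$. Take independent noises of strengths $\sigma_1,\sigma_2,\sigma_3>0$, and the sensor $y=x_1$.

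\begin{proposition}\label{prop:l63}
The rule $\ad_{\sy}^2\sL$, which has no arguments, is valid for every quadratic model in which $Ly$ is affine and $(\nabla y\cdot\nabla)^2f=0$ in unit-noise coordinates. Together with $\mathcal R_2$ it resolves the Lorenz-63 system above, because
\[
\ad_y^2L=2a\sigma_1^2\,x_3+\mathrm{const},\qquad \bigl[[L,x_1],[L,x_3]\bigr]=\sigma_1^2\,x_2 .
\]
\end{proposition}

\subsection{Lorenz-96}
Let $f_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\rho$, with indices modulo $d$, and let $\Sigma=\sigma I$.

\begin{proposition}\label{prop:l96}
For every $d\ge5$, the rule $\mathcal R_2$ resolves Lorenz-96 from two adjacent sites.
\end{proposition}

Since $\mathcal R_2$ is valid for all quadratic models, the estimator needs to know neither the length of the ring nor that the system is a ring.

\subsection{Networks of cubic units}
Consider linearly coupled units with cubic restoring forces, such as double wells, driven by independent noises. After rescaling and translating each unit, $\Sigma=I$ and
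\begin{equation}\label{eq:net}
f_i(x)=-\alpha_ix_i^3+\sum_jB_{ij}x_j+\beta_i,\qquad\alpha_i>0 .
\end{equation}
Draw an edge $j\to i$ if $j\ne i$ and $B_{ij}\neq0$. Write $\{u_1,\dots,u_k\}=-\ad_{u_1}\cdots\ad_{u_k}\sL$ and set
\[
\mathcal R_3(u_1,\dots,u_7)=3\bigl\{u_1,u_2,\{u_3,\dots,u_7\}\bigr\}-\Gamma\bigl(\{u_4,\dots,u_7\},\{u_1,u_2,u_3\}\bigr).
\]

\begin{proposition}\label{prop:net}
The rule $\mathcal R_3$ is valid for all networks~\eqref{eq:net}. Suppose that one node is observed, that every node has a directed path to it, and that for each $i$ the numbers $\alpha_jB_{ij}^2$ are distinct over the edges $j\to i$. Then $\mathcal R_1$ and $\mathcal R_3$ resolve the network. Equivalent networks differ only by relabeling the nodes and changing their signs.
\end{proposition}

\section{Discussion}

In a fully observed SDE, the dependence of a weak-form product on the order of its windows is a source of bias. In a partially observed one, it carries the information about what is hidden. For dissipative polynomial systems with constant nondegenerate diffusion, the bracket condition turns this information into coordinates, and estimation is again a linear problem. The hidden path is never reconstructed. Only its correlations are.

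There are clear limitations. The exponent in Theorem~\ref{thm:rate} is large even for small systems, and the number of monomials in a word grows quickly with its order. We have run no simulations and make no claim about performance at practical record lengths. We prove rates, but neither a limit distribution nor efficiency. The bracket condition is sufficient, and we do not claim that it is necessary. Degenerate or state-dependent diffusion and nonpolynomial drift are not covered. For applications, the most useful next step is probably a search for frames of low order, such as the one in Proposition~\ref{prop:l63}.

\appendix
\section{Proofs}\label{app}

\subsection{Moments and mixing}

\begin{lemma}\label{lem:mix}
Under (A1) the solution does not explode and has a unique invariant law $\pi$, which has a density. For every integer $k\ge1$ and every measurable $\varphi$ with $|\varphi|\le H^k$,
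\[
\pi(H^k)\le(Ck)^k,\qquad P_tH^k\le C_kH^k,\qquad |P_t\varphi-\pi(\varphi)|\le C_ke^{-c_kt}H^k .
\]
Apart from the displayed dependence on $k$, the constants depend only on $d$, $m$, $K$ and a bound on the coefficients of $f$.
\end{lemma}

\begin{proof}
The bounds on the quadratic polynomial $H$ give $|\nabla H|^2\le CH$. Therefore
\begin{equation}\label{eq:lyap}
LH^k=kH^{k-1}LH+\tfrac12k(k-1)H^{k-2}|\nabla H|^2\le-\frac kKH^k+Ck^2H^{k-1}.
\end{equation}
By localization, this gives nonexplosion and $P_tH^k\le e^{-c_kt}H^k+C_k$. The transition laws have densities by Girsanov's theorem. For starting points in a fixed ball, the density at time one is bounded below on the unit ball, uniformly over bounded drift coefficients. This is the interior lower bound of~\cite{Aronson} for the process killed on leaving a larger ball.

Harris' theorem~\cite{Harris} states that such a drift inequality, together with a minorization on a sufficiently large sublevel set, gives a unique invariant law and geometric convergence in the weighted supremum norm. Its constants depend only on those in the two hypotheses. Applying it to $P_1$ proves the third bound and shows that all moments of $\pi$ are finite. Finally, integrating~\eqref{eq:lyap} against $\pi$ gives $\pi(H^k)\le Ck\,\pi(H^{k-1})$.
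\end{proof}

By these moment bounds, Dynkin's formula applies to every polynomial $q$. Thus $\pi(Lq)=0$, and
\begin{equation}\label{eq:taylor}
P_tq=\sum_{i<p}\frac{t^i}{i!}L^iq+\int_0^t\frac{(t-s)^{p-1}}{(p-1)!}\,P_sL^pq\dd s .
\end{equation}

\subsection{Accuracy of the nested weak form}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
It suffices to treat a monomial~\eqref{eq:mono} of order at most $J$. Taking $C$ large, we may assume $\Delta\le1$ and $\nu\ell\Delta\le1$.

\emph{Size of the test functions.} We use the argument of~\cite{EZ}. Let $Q$ have degree less than $p$, and let $\|\cdot\|$ be the supremum norm on $[0,\ell\Delta]$. Markov's polynomial inequality gives $\|Q'\|\le2p^2\|Q\|/(\ell\Delta)=\|Q\|/(2\Delta)$. Every point of the interval is within $\Delta$ of a node $k\Delta$ with $1\le k\le\ell$, so $\|Q\|\le2\max_k|Q(k\Delta)|$. Hence $|Q^{(j)}(0)|\le2\Delta^{-j}\max_k|Q(k\Delta)|$. By the Hahn--Banach theorem, \eqref{eq:test} has a solution with
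\begin{equation}\label{eq:l1}
\|\phi_j\|_1\le2\Delta^{-j}.
\end{equation}

\emph{Bias.} Let $S_j=\sum_k\phi_j(k)P_{k\Delta}$ and $q_r=y_{i_r}$. By (A2) and the Markov property,
\[
\E\,\widehat\omega(u)=\pi(q_0S_{j_1}q_1\cdots S_{j_\nu}q_\nu).
\]
The next step uses only that the $q_r$ are polynomials. Replace each $S_j$ by $L^j$, starting from the right. At stage $r$, the difference $S_{j_r}-L^{j_r}$ acts on the polynomial $\bar q_r=q_rL^{j_{r+1}}q_{r+1}\cdots L^{j_\nu}q_\nu$. By~\eqref{eq:test}, only the remainder in~\eqref{eq:taylor} contributes to it. We obtain
\begin{multline}\label{eq:bias}
\pi(q_0S_{j_1}q_1\cdots S_{j_\nu}q_\nu)-\pi(q_0L^{j_1}q_1\cdots L^{j_\nu}q_\nu)\\
=\sum_{r=1}^\nu\int\E\bigl[q_0(X_{s_0})\cdots q_{r-1}(X_{s_{r-1}})\,(L^p\bar q_r)(X_{s_r})\bigr]\,\zeta_r(\mathrm ds).
\end{multline}
Here the $\zeta_r$ are signed measures on $[0,1]^{r+1}$ that do not depend on the model. By~\eqref{eq:l1}, their total variations satisfy
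\begin{equation}\label{eq:mass}
\|\zeta_r\|\le2^\nu\Delta^{-J}\frac{(\ell\Delta)^p}{p!}\le2^\nu\Delta^{-J}(4ep\Delta)^p .
\end{equation}

By stationarity and H\"older's inequality, the expectation in~\eqref{eq:bias} is at most $C\|L^p\bar q_r\|_{L^2(\pi)}$ in absolute value. Applied to a polynomial of degree $n\ge1$, the operator $L$ raises the degree by at most $m-1$ and multiplies the $\ell^1$ norm of the coefficients by at most $Cn^2$. So $L^p\bar q_r$ has degree at most $(m-1)p+C$ and coefficient norm at most $(Cp^2)^p$. Lemma~\ref{lem:mix} gives $\|(1+|x|)^n\|_{L^2(\pi)}\le(Cn)^{n/2}$, whence
\[
\|L^p\bar q_r\|_{L^2(\pi)}\le\bigl(Cp^{(m+3)/2}\bigr)^p .
\]
Together with~\eqref{eq:mass}, this proves the bias bound. For fixed $p>J$ the bound tends to zero with $\Delta$, so the sensor law determines $\omega$.

\emph{Variance.} Fix $k_1,\dots,k_\nu$. Let $\xi_n$ be the product of observations in~\eqref{eq:nested}, and let $\bar\xi_n=\E[\xi_n\mid X]$ be the same product without errors. By (A2), $\E\xi_n^2\le C$. If $(n'-n)\Delta>1$, the two products use disjoint observations, so $\Cov(\xi_n,\xi_{n'})=\Cov(\bar\xi_n,\bar\xi_{n'})$. By the Markov property and Lemma~\ref{lem:mix}, this is at most $Ce^{-c(n'-n)\Delta}$ in absolute value. There are at least $N/2$ terms, so the average of the $\xi_n$ has variance at most $C/(N\Delta)$, uniformly in the $k_i$. Minkowski's inequality and~\eqref{eq:l1} finish the proof.
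\end{proof}

\subsection{Validity and genericity of the rules}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
Put $D_j=\partial_j+f_j$, $F_{ij}=\partial_if_j-\partial_jf_i$ and $V=\frac12(|f|^2+\operatorname{div}f)$. Direct expansion gives
\begin{equation}\label{eq:factor}
L=\tfrac12\sum_jD_j^2-V,\qquad [L,x_j]=D_j,\qquad [D_i,D_j]=F_{ij}.
\end{equation}
For affine $u$, the derivation $\ad_u$ sends multiplication by $q$ to multiplication by $\partial_uq=\nabla u\cdot\nabla q$. It sends $D_j$ to multiplication by $\sum_i(\partial_iu)F_{ij}$.

(a) Let $u_1,\dots,u_k$ be affine. For $S\subseteq\{1,\dots,k\}$, let $\ad_S$ be the composition of the $\ad_{u_i}$ with $i\in S$, in their original order. If $S\ne\varnothing$, then $\ad_SD_j$ is multiplication by a polynomial of degree at most $m-|S|$, and it vanishes if $|S|>m$. Taking $|S|=m-1$ shows that $\mathcal R_2$ is valid. By the Leibniz rule,
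\begin{equation}\label{eq:leibniz}
\ad_{u_1}\cdots\ad_{u_k}L=\tfrac12\sum_j\sum_S(\ad_SD_j)(\ad_{S^c}D_j)-\partial_{u_1}\cdots\partial_{u_k}V .
\end{equation}
Take $k=2m-1$. Only the terms with $\{|S|,|S^c|\}=\{m,m-1\}$ survive. Since $m\ge2$, both sets are nonempty, so each such term is a constant times an affine function. The last term is affine because $\deg V\le2m$. Hence $\mathcal R_1$ and $\mathcal R_0$ are valid.

(b) The gradient of each surviving term depends on $f$ only through $f^{\rm top}$, and does so polynomially. This gives the matrix $M$. The smallest $M$-invariant subspace containing $\nabla y$ is spanned by the columns in~\eqref{eq:kalman}.

(c) The determinant is a polynomial, so it suffices to find one field in each space for which it is nonzero. The case $d=1$ is trivial. The three spaces are invariant under orthogonal maps, and rescaling the sensor only rescales $M$. We may therefore write $x=(s,h)\in\R\times\R^{d-1}$ and assume $y=s$. Let $\Lambda=\operatorname{diag}(1,\dots,d-1)$ and $\gamma=\epsilon\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$. Take
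\[
f_1=\lambda s^{m-2}h^\top\Lambda h+\mu s^{m-1}\gamma\cdot h,\qquad
f_h=s^{m-1}\Lambda h+s^m\gamma .
\]
This field is a gradient for $(\lambda,\mu)=(\frac{m-1}2,m)$, and it conserves energy for $(\lambda,\mu)=(-1,-1)$. We have $F_{ij}=0$ for $i,j\ge2$, and
\begin{align*}
(F_{1j})_{j\ge2}&=(m-1-2\lambda)s^{m-2}\Lambda h+(m-\mu)s^{m-1}\gamma,\\
\tfrac12|f|^2&=\tfrac12|\gamma|^2s^{2m}+s^{2m-1}\gamma\cdot\Lambda h+\tfrac12s^{2m-2}\bigl(|\Lambda h|^2+\mu^2(\gamma\cdot h)^2\bigr)+\cdots,
\end{align*}
where the omitted terms have degree at most $2m-3$ in $s$. By~\eqref{eq:leibniz},
\[
\mathcal R_0(s)=\binom{2m-1}{m}\sum_j(\partial_s^{m-1}F_{1j})(\partial_s^{m-2}F_{1j})-\partial_s^{2m-1}V .
\]
The $h$-component of $Me_1$ is therefore $\kappa\Lambda\gamma$, where
\[
\kappa=(2m-1)!\,\Bigl(\frac{(m-\mu)(m-1-2\lambda)}{m(m-1)}-1\Bigr).
\]
The factor in parentheses is $-1$ in the gradient case and $\frac{(m+1)^2}{m(m-1)}-1>0$ in the energy-conserving case.

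Next let $u$ be a linear function of $h$, and apply~\eqref{eq:leibniz} to $\mathcal R_0(u)$. In each surviving product, the factor containing $\ad_u$ vanishes unless $j=1$, and the other factor vanishes if $j=1$. Hence $\mathcal R_0(u)=-\partial_s^{2m-2}\partial_uV$, and the $(h,h)$ block of $M$ is
\[
M_{hh}=-(2m-2)!\,(\Lambda^2+\mu^2\gamma\gamma^\top).
\]
By induction on $k$, the vectors $e_1,Me_1,\dots,M^ke_1$ span the same space as $e_1$ together with $M_{hh}^i\Lambda\gamma$, $0\le i<k$. For $\epsilon\ne0$, condition~\eqref{eq:kalman} thus says that the vectors $(\Lambda^2+\mu^2\epsilon^2\mathbf 1\mathbf 1^\top)^i\Lambda\mathbf 1$, $0\le i\le d-2$, are independent. At $\epsilon=0$ their determinant is a nonzero multiple of a Vandermonde determinant with distinct nodes. So~\eqref{eq:kalman} holds for small $\epsilon\neq0$.
\end{proof}

\subsection{Identification and rate}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
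(a) The word $g_\alpha(w)$ acts as multiplication by $g_\alpha\circ w$, so $\mathbf A=\E[g(U_0)g(U_0)^\top]$. This matrix is positive definite because $U_0$ has a density. The $k$th drift component of $U$ is $Lw_k=\sum_\beta\theta_{\beta k}\,g_\beta\circ w$, which gives $\mathbf b=\mathbf A\theta$. The word $\Gamma(w_j,w_k)$ acts as the constant $\nabla w_j\cdot\nabla w_k=G_{jk}$.

(b) By Proposition~\ref{prop:nested}, the two models have the same $\omega$. The words $w_k$ are affine for the second model because the rules are valid for it. The Gram matrix of their gradients is again $\mathbf G$, which is nonsingular, so the second dimension is at least $d$. If it equals $d$, then $w$ is a frame for both models. By the argument in (a) they have the same canonical parameter, and in both the sensors are the first $d_y$ coordinates of $U$. They are therefore equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
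After thinning, $\delta_T/2<\Delta\le\delta_T$. Then $p^2\Delta\to0$, and
\[
\bigl(C\Delta p^{(m+5)/2}\bigr)^p\le(C/p)^p\le1/T
\]
for large $T$. By Proposition~\ref{prop:nested}, each of the finitely many words in the population run is estimated with root mean square error $O(\epsilon_T)$, where $\epsilon_T=(\log T)^{J(m+7)/2}T^{-1/2}$.

Each determinant in the population run is a Gram determinant, so it is either zero or a fixed positive number. Its estimate has error $O_{\mathbb P}(\epsilon_T)=o_{\mathbb P}(T^{-1/4})$. By induction on the steps, the empirical run makes the same decisions as the population run with probability tending to one. The population run stops exactly when the span of the gradients is closed under the rules, that is, at a frame. The rate now follows from Theorem~\ref{thm:ident}(a), since inversion is smooth at $\mathbf A$.

For the rule $\mathcal R_0$, the word $w_k$ has order at most $2m(k-1)$, and only $w_1,\dots,w_{d+1}$ occur. The rank tests have order at most $4md+1$. The entries of $\mathbf A$ and $\mathbf b$ have order at most $4m^2(d-1)+1$. Both numbers are at most $4m^2d$.
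\end{proof}

\subsection{The single-window weak form}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
After a Euclidean motion and a rescaling of the sensor, $y=x_1$. We first show that, for almost every $f^{\rm top}$, the polynomials $1$ and $L^ky^j$, with $k\ge0$ and $j\ge1$, are linearly independent. The polynomial $L^ky^j$ has degree at most $j+k(m-1)$, and its part of that degree is $(f^{\rm top}\cdot\nabla)^kx_1^j$. It suffices that these forms be independent within each degree. For
\[
f^{\rm top}=(x_1^{m-1}x_2,\ x_1^{m-2}x_2^2,\ 0,\dots,0)
\]
they are positive multiples of the distinct monomials $x_1^{j+k(m-2)}x_2^k$. Independence therefore fails only on a countable union of proper algebraic sets. Discard this union, and also the set where~\eqref{eq:kalman} fails.

Let $q=\sum_kL^k(g_k\circ y)$. Integrating by parts in~\eqref{eq:single} gives $\int\phi(t)\,\E[Z\,P_tq(X_0)]\dd t=0$ for every $\phi$. By continuity, $\E[Z\,q(X_0)]=0$ for every admissible $Z$. Apply~\eqref{eq:bias} with $q_0=\dots=q_{\nu-1}=y$ and $q_\nu=q$. Its first term is a linear combination of these expectations, so it vanishes. Letting $\Delta\to0$ with $p>J$ fixed shows that $\pi(u\,q)=0$ for every monomial $u$ that begins with $\sy$. The same holds for $u=1$, by the choice $Z=1$, and for monomials beginning with $\sL$, by invariance.

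The model has a frame, so multiplication by $q$ is itself the action of a word. Hence $\pi(q^2)=0$, and $q=0$. The conclusion follows from the linear independence above.
\end{proof}

\subsection{The fixed-step estimator}

\begin{lemma}\label{lem:lip}
Let two unit-noise models on $\R^d$ satisfy (A1) with the same $K$, and let their drift coefficients lie in a fixed bounded set and differ by at most $\epsilon$. Then their invariant laws are within $C\epsilon$ in total variation. For polynomials $q_i$ of bounded degree and coefficients, the two stationary expectations of $\prod_{i=0}^rq_i(X_{s_i})$ differ by at most $C\epsilon$, uniformly in $s\in[0,1]^{r+1}$.
\end{lemma}

\begin{proof}
Mark the second model by a tilde. By Girsanov's theorem and localization, the relative entropy of the path laws on $[0,1]$ started at $x$ is
\[
\mathrm{KL}_x=\tfrac12\E_x\int_0^1|f-\tilde f|^2(X_t)\dd t\le C\epsilon^2H(x)^m .
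\]
The squared Hellinger distance is at most $\mathrm{KL}_x$. The Cauchy--Schwarz inequality therefore gives, for any path functional $\Phi$,
\begin{equation}\label{eq:hell}
|\E_x\Phi-\tilde\E_x\Phi|\le C\epsilon\,H(x)^{m/2}\bigl(\E_x\Phi^2+\tilde\E_x\Phi^2\bigr)^{1/2}.
\end{equation}
Let $|\varphi|\le H^k$ and put $\psi=\sum_{n\ge0}(P_n\varphi-\pi(\varphi))$. By Lemma~\ref{lem:mix}, $|\psi|\le CH^k$ and $\psi-P_1\psi=\varphi-\pi(\varphi)$. Thus
\[
\tilde\pi(\varphi)-\pi(\varphi)=\tilde\pi\bigl(\tilde P_1\psi-P_1\psi\bigr)=O(\epsilon),
\]
by~\eqref{eq:hell} with $\Phi=\psi(X_1)$. Taking $\varphi$ bounded proves the first claim. For the second, let $\Phi=\prod_iq_i(X_{s_i})$ and $\varphi(x)=\E_x\Phi$, which has polynomial growth uniformly in $s$. The difference of the stationary expectations is $\tilde\pi(\tilde\E_\cdot\Phi-\E_\cdot\Phi)+(\tilde\pi-\pi)(\varphi)$, and both terms are $O(\epsilon)$.
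\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use the unit-noise coordinates $G^{-1/2}U$. Since $\mathcal K$ is compact, (A1) and (A2) still hold with a common constant, and the coefficients of the drift and sensors are Lipschitz in $\chi$. By Lemma~\ref{lem:lip}, $\boldsymbol\omega$ is continuous. So $\boldsymbol\omega(\mathcal K)$ is a compact subset of $\{\det\mathbf A\ne0\}$, and the cutoff exists. Let $C_\Psi$ be the Lipschitz constant of $\Psi$. By the argument for Theorem~\ref{thm:ident}(a), $\Psi(\boldsymbol\omega(\chi))=\chi$ on $\mathcal K$.

By Lemma~\ref{lem:lip}, each integrand in~\eqref{eq:bias} is Lipschitz in $\chi$, uniformly in $s$. Since $p=J+1$, the bound~\eqref{eq:mass} gives $\|\zeta_r\|\le C\Delta$. Hence, for all small $\Delta$,
\[
|\mathbf r(\chi)-\mathbf r(\chi')|\le C_1\Delta\,|\chi-\chi'|,\qquad\chi,\chi'\in\mathcal K,
\]
with $C_1$ independent of $\Delta$. Choose $\Delta_0\le1$ so small that this bound and Proposition~\ref{prop:nested} apply, and that $2C_\Psi C_1\Delta_0\le\frac12$. For $\chi\in\mathcal K$ we have $|\Pi z-\chi|\le2|z-\chi|$. Therefore~\eqref{eq:iter} gives
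\[
|\widehat\chi_{k+1}-\chi|\le2C_\Psi\bigl|\widehat{\boldsymbol\omega}-\E_\chi\widehat{\boldsymbol\omega}+\mathbf r(\chi)-\mathbf r(\widehat\chi_k)\bigr|
\le2C_\Psi|\widehat{\boldsymbol\omega}-\E_\chi\widehat{\boldsymbol\omega}|+\tfrac12|\widehat\chi_k-\chi| .
\]
It follows that $|\widehat\chi_k-\chi|\le4C_\Psi|\widehat{\boldsymbol\omega}-\E_\chi\widehat{\boldsymbol\omega}|+2^{-k}\operatorname{diam}\mathcal K$. The variance bound of Proposition~\ref{prop:nested} is uniform on $\mathcal K$ by Lemma~\ref{lem:mix}, and the thinned step exceeds $\Delta_0/2$. This proves the upper bound.

For the lower bound, give the models with drifts $f$ and $f+\epsilon\tilde f$ the same error law. Their invariant laws are $O(\epsilon)$ apart by Lemma~\ref{lem:lip}. If both are started from the invariant law of the first, their path laws on $[0,T]$ have relative entropy $O(\epsilon^2T)$. By Pinsker's inequality, the stationary records are $O(\epsilon\sqrt T)$ apart in total variation. Le Cam's two-point bound, with $\epsilon$ a small multiple of $T^{-1/2}$, gives a minimax risk of at least $c/T$.
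\end{proof}

\subsection{The example systems}

For Lorenz-63, (A1) holds with $H=1+x_1^2+x_2^2+(x_3-a-b)^2$. For the other two systems it holds with $H=1+|x|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:l63}]
Work in unit-noise coordinates, and rotate and rescale so that $\nabla y=e_1$. The hypotheses say that $f_1$ is affine and $\partial_1^2f=0$. Then $\partial_1F_{1j}=0$ and $\partial_1^2V=|\partial_1f|^2$. By~\eqref{eq:leibniz},
\[
\ad_y^2L=|\partial_1f-\nabla f_1|^2-|\partial_1f|^2=|\nabla f_1|^2-2\nabla f_1\cdot\partial_1f,
\]
which is affine. For Lorenz-63 the unit-noise coordinates are $x_i/\sigma_i$, the hypotheses hold, and $\nabla f_1\cdot\partial_1f=a^2+a(b-x_3)$. Restoring the scale of the sensor gives the first identity. In the original coordinates $[L,x_i]=\sigma_i^2\partial_i+f_i$, which gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l96}]
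In the original coordinates, $\mathcal R_2(x_i,x_j)=\sigma^2F_{ij}$. For $d\ge5$,
\[
F_{i,i+1}=x_{i+2}-2x_{i-1},\qquad F_{i,i+2}=-x_{i+1}.
\]
Consider a space of linear functions that contains $x_0$ and $x_1$ and is closed under $\mathcal R_2$. It contains $v=F_{01}=x_2-2x_{-1}$. It then contains $\sigma^{-2}\mathcal R_2(x_0,v)=x_1-4x_{-2}$, hence $x_{-2}$, and hence $F_{-2,0}=-x_{-1}$. Whenever it contains $x_{i-1},x_i,x_{i+1}$, the formula for $F_{i,i+1}$ shows that it contains $x_{i+2}$. So it contains every coordinate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Here the $F_{ij}$ are constant, so~\eqref{eq:leibniz} gives $\{u_1,\dots,u_k\}=\partial_{u_1}\cdots\partial_{u_k}V$ for $k\ge3$. Moreover
\[
V=\tfrac12\sum_i\alpha_i^2x_i^6-\sum_i\alpha_ix_i^3(Bx)_i+(\text{terms of degree at most }3).
\]
Let $v_i$ denote the product of the numbers $\partial_iu$ over the arguments $u$ of a bracket. The brackets with three, four and five arguments are, respectively,
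\[
60\sum_i\alpha_i^2v_ix_i^3+\text{affine},\qquad
180\sum_i\alpha_i^2v_ix_i^2+\text{constant},\qquad
360\sum_i\alpha_i^2v_ix_i .
\]
Each of the two terms of $\mathcal R_3$ therefore equals $64800\sum_i\alpha_i^4\bigl(\prod_{k=1}^7\partial_iu_k\bigr)x_i^3$ plus an affine function. So their difference is affine, and $\mathcal R_3$ is valid.

With all seven arguments equal to $x_i$, the second term depends only on $x_i$, and
\[
\mathcal R_3(x_i,\dots,x_i)=-6480\,\alpha_i^3\sum_{j\ne i}B_{ij}x_j+(\text{an affine function of }x_i).
\]
A closed subspace containing $e_i$ thus contains $z=\sum_{j\ne i}B_{ij}e_j$. Fixing four arguments of $\mathcal R_1$ to have gradient $z$ shows that the subspace is invariant under $\operatorname{diag}(\alpha_j^2z_j^4)$. These entries are distinct on the support of $z$. By the Vandermonde determinant, the subspace contains $e_j$ for every edge $j\to i$. Following directed paths backward from the observed node gives all of $\R^d$.

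Finally, an equivalence between unit-noise models is a Euclidean motion. Its orthogonal part conjugates the Jacobians of the two leading parts. These are diagonal, with distinct entries at a generic point, so the orthogonal part is a signed permutation. Neither drift has quadratic terms, so the translation vanishes.
\end{proof}

\end{document}
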